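\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\err}{\textnormal{err}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bl}{\bar{\lambda}}

\title{CoshTDA: The Exact Asymptotic Error of Differentially Private Synthetic Data for Hierarchical Counting Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, including the leading constant, the smallest maximum error with which a $\rho$-zCDP synthetic dataset can answer all hierarchical queries. For $n$ records with $d$ categorical features of comparable sizes, a universe of size $N$, and $\rho\le1$, the optimal error as $d\to\infty$ is
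\[
(1+o(1))\min\Big\{n,\ \rho^{-1/2}\max\Big\{\sqrt{\ln N},\ \ln d\,\sqrt{\tfrac12\ln\min\{N,1+n\sqrt\rho\}}\Big\}\Big\}.
\]
The upper bound comes from a new mechanism, \texttt{CoshTDA}, and improves the guarantee of \texttt{InfTDA} (Boninsegna, 2025). The lower bound applies to every $\rho$-zCDP mechanism that releases a synthetic dataset.
\end{abstract}

\section{Introduction}
Let $D\in\X^n$ be a dataset over a product $\X=\X_1\times\dots\times\X_d$ of categorical features, and put $N=|\X|$. A $k$-hierarchical query fixes the values of the first $k$ features and counts the matching records, as when one counts the residents of a region, then of a province, then of a town. We want to publish, under $\rho$-zero-concentrated differential privacy (zCDP), a synthetic dataset $\tilde D\in\X^n$ on which all these counts are nearly correct. Boninsegna \cite{inftda}, extending work with Silvestri \cite{bs}, proved that the TopDown mechanism \texttt{InfTDA} has, with probability $1-\beta$, maximum error at level $k$ at most
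\[
\sum_{\ell=1}^k\sqrt{\frac{8d}{\rho}\ln\frac{k\prod_{i\le\ell}|\X_i|}{\beta}} .
\]
This is $\tilde O(\sqrt{k^3d})$, and \cite{inftda} asks whether $\tilde O(\sqrt{kd})$ is possible. Here we identify the optimal error over the whole hierarchy, for every dataset size, up to a factor $1+o(1)$.

\paragraph{Related Work}
Consistent hierarchical counts were studied by Hay et al.\ \cite{hay} and are central to the US Census TopDown algorithm \cite{census}. Adding Gaussian noise to every count and fitting a dataset to the result gives maximum error $O(\sqrt{d\ln N/\rho})$. Ghazi et al.\ \cite{fpt} obtain the corresponding $(\varepsilon,\delta)$-DP bound in their study of efficient synthetic data generation. For large datasets this is the best bound that we know in the literature. Lebeda, Pagh and Sejer \cite{lps} find the smallest maximum \emph{variance} of a Gaussian factorization mechanism on complete trees, and Ghazi et al.\ \cite{trees} bound the error of individual nodes. Viewing subtrees as intervals gives error $O((\ln N+\ln^2n)/\varepsilon)$ under pure DP \cite{dnrr}.

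Our mechanism uses several earlier ideas. Random top-down pruning goes back to PrivTree \cite{privtree}, and Lebeda and Wu \cite{lw} use it under pure DP to shrink the tree before classifying its nodes. Our classification step is the binary search of Lebeda et al.\ \cite{lumberjack}. The combination of heavy paths and dyadic intervals follows Bernardini et al.\ \cite{bernardini}. Dagan and Kur \cite{dk} showed that light-tailed noise can avoid a union bound under approximate DP (see also \cite{gkm}), and noise with doubly exponential tails appears in \cite{tcdp}. We combine such noise with a Lipschitz extension, a standard device in privacy \cite{knrs}, taken in the norm of the $K$-norm mechanism \cite{ht}.

One of our two lower bounds is a packing argument \cite{ht,zcdp}. The other is related to the recent tight bounds for continual counting. Like Bairaktari, Dahl and Larsen \cite{bdl}, it follows extreme errors across scales. Like Harrison and Leeman \cite{hl}, it uses the output to locate a change in a random input.

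\paragraph{Contributions}
Theorem~\ref{thm:upper} bounds the error of \texttt{CoshTDA} for all feature sizes and all $d\ge2$. Theorem~\ref{thm:exact} shows that the bound is asymptotically exact. For example, let every feature have $b$ values and fix $\beta$. Over the whole hierarchy, the guarantee of \texttt{InfTDA} is of order $d^2\sqrt{\ln b/\rho}$, and that of Gaussian noise with fitting is of order $d\sqrt{\ln b/\rho}$. For large $n$ we prove that the optimum is
\[
(1+o(1))\,\ln d\,\sqrt{\frac{d\ln b}{2\rho}} .
\]
The dependence on $n$ changes at $\ln(n\sqrt\rho)=2\ln N/\ln^2d$. Below this point the optimum is $(1+o(1))\min\{n,\sqrt{\ln N/\rho}\}$, which the leaves alone already require, so the other levels cost nothing to first order. Above it, the optimum grows with $\sqrt{\ln(n\sqrt\rho)}$ until $n\sqrt\rho$ reaches $N$. A corollary gives error $\tilde O(\sqrt k)$ at all levels $k$ at once.

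\section{Preliminaries}
Throughout, $d\ge2$, $|\X_i|\ge2$, $0<\rho\le1$ and $0<\beta\le1/2$. We write $t_+=\max\{t,0\}$, $z(F)=\sum_{u\in F}z(u)$, and
\[
m=\min\{N,\,1+n\sqrt\rho\}.
\]
Constants in $O_\eta(\cdot)$ depend only on $\eta$.

\paragraph{Hierarchical Queries}
The prefixes of points of $\X$ form a tree of depth $d$, whose level $k$ is $\X_1\times\dots\times\X_k$. The count $q_D(v)$ is the number of records of $D$ with prefix $v$. A vector on the nodes of a tree is \emph{consistent} if its value at each internal node is the sum of its values at the children. We put $\err(D,\tilde D)=\max_v|q_D(v)-q_{\tilde D}(v)|$.

\begin{definition}[Optimal Error]
$\alpha^*$ is the infimum of all $\alpha$ for which some $\rho$-zCDP mechanism $\mathcal M:\X^n\to\X^n$ satisfies $\Pr[\err(D,\mathcal M(D))\le\alpha]\ge1-\beta$ for every $D$.
\end{definition}

\paragraph{Differential Privacy}
As in \cite{inftda}, two datasets are neighbours if they differ by the substitution of one record. Put $\bl=\lambda(1+\lambda)$. The \emph{moment function} of a mechanism is
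\[
K(\lambda)=\sup\ \ln\int P^{1+\lambda}Q^{-\lambda}\qquad(\lambda>0),
\]
where $P,Q$ range over its output laws on ordered pairs of neighbours. The mechanism is $\rho$-zCDP if $K(\lambda)\le\rho\bl$ for every order $\lambda>0$. We use the following facts \cite{zcdp,mironov}. Bounds on $K(\lambda)$ add under adaptive composition, separately for each $\lambda$, and survive post-processing. Gaussian noise of variance $1/\rho$ on a vector of $\ell_2$-sensitivity $\sqrt2$ gives $\rho$-zCDP. For datasets that differ in at most $t$ records, a $\rho$-zCDP mechanism satisfies the defining bound with $\rho t^2$ in place of $\rho$.

The next lemma removes additive constants from bounds on $K$.

\begin{lemma}[Small Orders]\label{lem:small}
If $K(\lambda_1)\le A$ with $A\ge1$, then $K(\lambda)\le2A^2\bl/\lambda_1^2$ for $0<\lambda\le\lambda_1$.
\end{lemma}
\begin{proof}
Let $\mu=\lambda_1/A$. Jensen's inequality gives $K(\lambda)\le\lambda/\mu$ for $\lambda\le\lambda_1$, which settles $\lambda\ge\mu$. The laws $P,Q$ are mutually absolutely continuous. With $X=P/Q$, Taylor's formula gives
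\[
\frac{\int P^{1+\lambda}Q^{-\lambda}-1}{\bl}=\E_Q\int_1^X(X-t)t^{\lambda-1}\,dt .
\]
The right side is convex in $\lambda\in\mathbb R$. It is at most $(e-1)/(\mu(1+\mu))\le2/\mu^2$ at $\lambda=\mu$, and also at $\lambda=-1-\mu$, where $P$ and $Q$ exchange roles. The same bound therefore holds for $0<\lambda<\mu$.
\end{proof}

\paragraph{Log-Concavity}
We use Pr\'ekopa's theorem \cite{prekopa}: if $f(z,t)$ is jointly log-concave, then $t\mapsto\int f(z,t)\,dz$ is log-concave.

\section{TopDown Mechanism with Hyperbolic Cosine Noise}
The mechanism first finds a small subtree containing all large counts, and then perturbs the counts of that subtree. The first task spends the privacy budget almost entirely at large orders $\lambda$, and the second at smaller ones. Each can therefore use the whole budget, and the final error is the maximum of their two errors.

\paragraph{CoshTDA}
Fix $0<\eta\le1/10$ and set
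\begin{gather*}
L=\ln\frac m\beta+\frac{2\ln^2(2d)}{\eta^2},\qquad
\lambda_0=\sqrt{\frac L{2\rho}},\qquad
\Lambda=\frac{\lambda_0}\eta,\qquad
\rho_0=\frac{\eta\rho}{\ln(2d)},\qquad
\rho_1=\eta^2\rho,\\
\Gamma=c_\eta\lambda_0\Big(\sqrt{\ln(2d)}+\ln^2(2+d/L)\Big),
\end{gather*}
where $c_\eta$ is a sufficiently large constant depending only on $\eta$. The quantity $\Gamma$ bounds all lower-order errors. Note that $\lambda_0\ge\ln(2d)/(\eta\sqrt\rho)\ge10$ and $e^{-L}\le\beta/(m(2d)^{200})$. Algorithm~\ref{alg} calls four procedures, which are defined after the main statements.

\begin{algorithm}[t]
\caption{\texttt{CoshTDA}}\label{alg}
\begin{algorithmic}[1]
\Require Dataset $D\in\X^n$, parameters $\rho,\beta,\eta$.
\State $T_0\gets\texttt{Prune}(D)$ \Comment{a small subtree with all large counts}
\If{$|T_0|>e^L/3$} \Return a fixed dataset in $\X^n$ \EndIf
\State $T\gets\texttt{Classify}(D,T_0)$ \Comment{remove the small counts}
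\State $y\gets\texttt{Perturb}(D,T)$ \Comment{real estimates, possibly negative}
\State \Return $\tilde D\gets\texttt{Repair}(T,y)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Utility and Privacy of \texttt{CoshTDA}]\label{thm:upper}
For every $\gamma>0$ there is a constant $C_\gamma$ with the following property. For all $\X,n,\rho,\beta$, Algorithm~\ref{alg} with suitable parameters is $\rho$-zCDP and returns $\tilde D\in\X^n$ such that, for every $D$, with probability at least $1-\beta$,
\[
\err(D,\tilde D)\le\frac{1+\gamma}{\sqrt\rho}\max\left\{\sqrt{\ln N},\ \ln d\,\sqrt{\frac{\ln(m/\beta)}2}\right\}+C_\gamma\sqrt{\frac{\ln d\,\ln(m/\beta)}\rho}.
\]
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:prune}, \ref{lem:classify} and \ref{lem:perturb} below, the moment functions of the three procedures that read $D$ sum to at most
\[
\big(O(\eta)+\mathbf 1[\lambda>\Lambda]+\mathbf 1[\lambda\le\Lambda]\big)\rho\bl=(1+O(\eta))\rho\bl,
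\]
with absolute implied constants. The remaining steps are post-processing. With probability at least $1-\beta$ the utility statements of all three lemmas hold, and Lemma~\ref{lem:repair} then bounds the error by $\max\{\sqrt{\ln N/\rho},\lambda_0\ln d\}+7\Gamma$.

We have $\sqrt L\le\sqrt{\ln(m/\beta)}+O_\eta(\ln d)$ and $d\le\log_2N$. Also, any term $O_\eta(\ln^2(2+t))$ is at most $\eta\sqrt t+O_\eta(1)$. Applying this with $t=d/L$ and with $t=d$ gives the stated bound, with $O(\eta)$ in place of $\gamma$. Finally, take $\eta$ small enough and run the algorithm with $\rho/(1+O(\eta))$ in place of $\rho$, which does not increase $m$.
\end{proof}

\begin{theorem}[Exact Asymptotic Error]\label{thm:exact}
Fix $\beta$. Consider any sequence of instances $(\X,n,\rho)$ with $d\to\infty$ and $\max_i\ln|\X_i|\le d^{-1+o(1)}\ln N$. Then
\[
\alpha^*=(1+o(1))\min\left\{n,\ \max\left\{\sqrt{\frac{\ln N}\rho},\ \ln d\,\sqrt{\frac{\ln m}{2\rho}}\right\}\right\}.
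\]
\end{theorem}
\begin{proof}
No dataset has error above $n$, so the upper bound follows from Theorem~\ref{thm:upper} by letting $d\to\infty$ and then $\gamma\to0$. The lower bound is proved in Appendix~\ref{app:lower}.
\end{proof}

The condition on the features holds, for instance, if their sizes are all equal or all polynomial in $d$. For a level-by-level comparison with \cite{inftda} we record a consequence, whose logarithmic factor we have not optimised.

\begin{corollary}
If $|\X_i|\le b$ for all $i$, there is a $\rho$-zCDP synthetic dataset that, with probability at least $1-\beta$, has error $O\big(\ln^2(2k)\sqrt{(k\ln b+\ln(1/\beta))/\rho}\big)$ at every level $k\ge1$.
\end{corollary}
\begin{proof}
For $1\le j\le\lceil\log_2d\rceil$, apply Theorem~\ref{thm:upper} to the first $\min\{2^j,d\}$ features, dividing both $\rho$ and $\beta$ by $j(j+1)$. Return the first dataset in $\X^n$ that agrees with each run up to that run's error bound, or a fixed dataset if there is none. If all runs succeed, $D$ is a candidate. The error at level $k$ is then at most twice the bound of the first run that covers level $k$.
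\end{proof}

\paragraph{Prune}
Put $s=\lceil3\Lambda\sqrt{\rho/\rho_0}\rceil$ and $\tau=s+\lceil(1+\sqrt{\ln N})/\sqrt\rho\rceil$, and define the decreasing function
\[
H(t)=\rho(\tau-s-t)_+^2+\rho_0(\tau-t)_+^2+\exp\big(-\rho_0(t-\tau)_+^2\big).
\]
Let $\theta_k=\ln|\X_k|/\ln N$, so that $\sum_k\theta_k=1$. Each node $v$ at level $k\ge1$ has an independent coin with success probability $\exp(-\theta_kH(q_D(v)))$. The tree $T_0$ contains the root, and it contains another node if it contains the node's parent and the node's coin succeeds.

\begin{lemma}\label{lem:prune}
\texttt{Prune} has $K(\lambda)\le(O(\eta)+\mathbf 1[\lambda>\Lambda])\rho\bl$. With probability at least $1-\beta/3$, the tree $T_0$ has at most $e^L/3$ nodes and contains every node of count at least $\sqrt{\ln N/\rho}+\Gamma$.
\end{lemma}

\paragraph{Classify}
This is the binary search of \cite{lumberjack}. Accept the root. For $j=\lfloor\log_2d\rfloor,\dots,0$, test each undecided node $v\in T_0$ whose level is an odd multiple of $2^j$. If $q_D(v)+\mathcal N(0,1/\rho_0)\ge3\Gamma$, accept $v$ and its ancestors. Otherwise reject $v$ and its descendants. Let $T$ be the tree of accepted nodes.

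\begin{lemma}\label{lem:classify}
\texttt{Classify} is $2\eta\rho$-zCDP. If $T_0$ has the two properties in Lemma~\ref{lem:prune}, then with probability at least $1-\beta/3$,
\begin{equation}\label{eq:tree}
q_D(v)\ge2\Gamma\ \text{ for non-root }v\in T,\qquad
q_D(v)\le\sqrt{\ln N/\rho}+4\Gamma\ \text{ for }v\notin T.
\end{equation}
\end{lemma}

\paragraph{Perturb}
Let $T_v$ consist of $v$ and its descendants in $T$. Let $r(u)$ count the records whose longest prefix in $T$ is $u$, so that $q_D(v)=r(T_v)$. Call $u\in T$ \emph{open} if it is at level $d$ or has a child outside $T$. Then $r$ is supported on the open nodes. Partition $T$ into \emph{chains}: maximal downward paths in which every node except the last has exactly one child in $T$.

Let $\mathcal F$ list the sets $T_v$ for non-root $v$, each with weight $\omega_F=1/(3d)$, and the singletons and chains, each with weight $\omega_F=1/3$. Thus $|\mathcal F|\le e^L$ and $\sum_{F\ni u}\omega_F\le1$ for every $u$. Let $E$ be the space of real vectors supported on open nodes and summing to zero. A substitution changes $r$ by an element of $\mathcal A=\{e_u-e_v:u,v\text{ open}\}$. Appendix~\ref{app:perturb} constructs from $T$ a Euclidean norm on $E$ and a number $\sigma$ such that
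\begin{equation}\label{eq:norm}
\|a\|^2\le2\rho_1\ \ (a\in\mathcal A),\qquad
|z(F)|\le\sigma\|z\|\ \ (F\in\mathcal F),\qquad
\sigma^2=O_\eta\big(\lambda_0^2\ln^2(2+d/L)\big).
\end{equation}
Write $|w|=\|w\|_1/2$ for $w\in E$. With $c=\ln(1+1/\lambda_0)$, $\kappa=\frac18\eta^2Le^{-c^2\sigma^2/2}$ and $\varepsilon=4(1+2\eta)\rho\lambda_0$, define
\[
V(z)=\tfrac12\|z\|^2+\kappa\sum_{F\in\mathcal F}\omega_F\cosh(c\,z(F)),\qquad
U(z)=\min_{w\in E}\{V(z-w)+\varepsilon|w|\}.
\]
The procedure draws $z\in E$ with density proportional to $e^{-U(z)}$ and returns $y=r+z$. The hyperbolic cosines keep all subtree errors small at once. Passing from $V$ to $U$ caps the privacy loss at $\varepsilon$.

\begin{lemma}\label{lem:perturb}
For every $T$ with $|T|\le e^L/3$, \texttt{Perturb} has $K(\lambda)\le(O(\eta)+\mathbf 1[\lambda\le\Lambda])\rho\bl$. With probability at least $1-\beta/3$, all nodes $v\in T$ and chains $C$ satisfy
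\begin{equation}\label{eq:noise}
|z(T_v)|\le\lambda_0\ln d+\Gamma,\qquad|z(v)|\le\Gamma,\qquad|z(C)|\le\Gamma.
\end{equation}
\end{lemma}

\paragraph{Repair}
Fitting the nearest dataset could double the error, so we remove negative values locally. Contracting the chains gives a tree in which every internal chain has at least two children. Order the children. From an internal chain $C$, step to the first child and then repeatedly to the last child, ending at a leaf chain $\pi(C)$. These routes are edge-disjoint: an edge to a first child can only start a route, and an edge to a last child can only continue the route entering its parent. In particular $\pi$ is injective.

\begin{enumerate}
\item For each internal chain with $y(C)<0$, move mass $-y(C)$ from the last node of $\pi(C)$ to an open node of $C$. Call the result $y'$. If a chain still has negative total, return a fixed dataset.
\item For each chain $v_1,\dots,v_p$, listed downwards, put $Y_i=y'(T_{v_i})$ for $i\le p$ and $Y_{p+1}=Y_p-y'(v_p)$. Set
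\[
X_i=\max\Big\{Y_{p+1},\ \min_{j\le i}Y_j\Big\},\qquad x(v_i)=X_i-X_{i+1}.
\]
\item For each open $u$ above level $d$, divide $x(u)$ equally among its children outside $T$, and send each share to one fixed point of $\X$ below that child. Mass at level $d$ stays in place.
\item Order $\X$ lexicographically, round all prefix sums of the masses down, and take differences to obtain the multiplicities of $\tilde D$.
\end{enumerate}

\begin{lemma}\label{lem:repair}
\texttt{Repair} always returns an element of $\X^n$. If \eqref{eq:tree} and \eqref{eq:noise} hold, then $\err(D,\tilde D)\le\max\{\sqrt{\ln N/\rho},\lambda_0\ln d\}+7\Gamma$.
\end{lemma}

Lemmas~\ref{lem:prune}--\ref{lem:repair} are proved in Appendix~\ref{app:upper}.

\section{Conclusions and Open Questions}
We have determined the optimal maximum error of zCDP synthetic data for hierarchical queries to first order, for all dataset sizes. The result is statistical. The constant $C_\gamma$ is large, and we have not analysed the cost of sampling the log-concave noise in finite precision, so we make no claim of a practical advantage over \texttt{InfTDA} at small depth. Two questions remain. Can an algorithm as simple as \texttt{InfTDA} attain the same constant? What is the optimum when a few features account for most of $\ln N$?

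\appendix
\section{Utility and Privacy of \texttt{CoshTDA}}\label{app:upper}

\subsection{Prune and Classify}
\begin{proof}[Proof of Lemma~\ref{lem:prune}]
\emph{Utility.} Each level has at most $m$ nodes of count above $1/\sqrt\rho$. Any other node at level $k$ has $H\ge\ln N$, so its coin succeeds with probability at most $1/|\X_k|$. The expected number of kept nodes thus grows by at most $m$ from one level to the next, and $\E|T_0|\le(d+1)^2m$.

The nodes of count at least $\tau+\sqrt{L/\rho_0}$ are closed under taking ancestors. They have at most $dm$ coins, each failing with probability at most $e^{-L}$. Also $\tau+\sqrt{L/\rho_0}\le\sqrt{\ln N/\rho}+\Gamma$. By Markov's inequality and a union bound, the total failure probability is at most $(3(d+1)^2+d)me^{-L}\le\beta/3$.

\emph{Privacy.} The counts of neighbours $D,D'$ differ on two disjoint downward paths. The output is a function of the coins off these paths, whose law is unchanged, and of the position of the first failure on each path. These three objects are independent, and each position has at most $d+1$ values, including ``no failure''. We bound $P^{1+\lambda}Q^{-\lambda}$ for one such value, where $P,Q$ are its probabilities under $D,D'$. We use
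\begin{equation}\label{eq:square}
\lambda(y+1)_+^2-(1+\lambda)y_+^2\le\bl ,
\end{equation}
where the left side equals $\bl-(y-\lambda)^2$ for $y\ge0$ and vanishes for $y\le-1$.

On the path with $q_D=q_{D'}+1$, the failed coin contributes a factor at most $1$. A successful coin at level $k$ with $q_D=t$ contributes $\exp(\theta_k[\lambda H(t-1)-(1+\lambda)H(t)])$. The last term of $H$ is $\sqrt{\rho_0}$-Lipschitz, so by \eqref{eq:square} the bracket is at most $\rho\bl+\rho_0\bl+\lambda\sqrt{\rho_0}$. For $\lambda\le\Lambda$ we may drop $\rho\bl$. Indeed, the first term of $H$ contributes only if $\tau-t\ge s$, and then the second term saves $\rho_0(s-\Lambda)^2\ge4\rho\Lambda^2\ge\rho\bl$. Since $\sum_k\theta_k=1$, the same bounds hold for the logarithm of the product along the path.

On the path with $q_D=q_{D'}-1$, successful coins contribute factors at most $1$. By concavity of $1-e^{-x}$, a failed coin with $q_D=t$ contributes at most
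\[
\min\{1,H(t)\}\,\big(H(t)/H(t+1)\big)^\lambda .
\]
For $t\ge\tau$ this is at most $e^{\rho_0\bl}$, by \eqref{eq:square}. On $(-\infty,\tau]$, with $y=\tau-t$,
\[
\frac{|H'|}H\le\frac{2\rho_0y}{1+\rho_0y^2}+\frac{2\rho(y-s)_+}{\rho(y-s)_+^2+\rho_0s^2}\le\sqrt{\rho_0}+\frac1{3\Lambda}\le2\sqrt{\rho_0}.
\]
So for $t<\tau$ the contribution is at most $e^{2\lambda\sqrt{\rho_0}}$.

Summing over the positions and using $2\lambda\sqrt{\rho_0}\le1+\rho_0\bl$, we get
\[
K(\lambda)\le4\ln(2d)+3\rho_0\bl+\mathbf 1[\lambda>\Lambda]\rho\bl .
\]
Let $\lambda_1=\ln(2d)/\sqrt{\eta\rho}\in[1,\Lambda]$, so that $\rho_0\lambda_1^2=\ln(2d)$. For $\lambda\ge\lambda_1$ the first two terms total at most $7\rho_0\bl$. For $\lambda\le\lambda_1$, Lemma~\ref{lem:small} with $A=10\ln(2d)$ gives $K(\lambda)\le200\eta\rho\bl$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:classify}]
Before round $j$, all levels divisible by $2^{j+1}$ are decided. Two comparable nodes tested in this round would have a decided node between them, whose decision would already have settled one of the two. So the tested nodes are pairwise incomparable. Their decisions do not conflict, and their counts have $\ell_2$-sensitivity $\sqrt2$. The at most $\log_2(2d)$ rounds cost $\rho_0\log_2(2d)\le2\eta\rho$ in total.

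Each node is tested at most once, and $\Gamma\ge3\sqrt{L/\rho_0}$. All noise values are therefore at most $\Gamma$ in absolute value, except with probability $2e^Le^{-9L/2}\le\beta/3$. As counts do not increase down the tree, accepted non-root nodes then have count at least $2\Gamma$ and rejected nodes have count at most $4\Gamma$. Nodes outside $T_0$ are covered by the assumption on $T_0$.
\end{proof}

\subsection{Perturb}\label{app:perturb}
We first construct the norm in \eqref{eq:norm}. Let $j\ge0$ be the least integer with $2^j\ge d/L$. Join each internal node of $T$ to one child with a largest subtree. Cut the resulting paths just above every level divisible by $2^j$, obtaining \emph{segments} of at most $2^j$ nodes. A path from the root meets at most $1+\log_2|T|+d/2^j\le3L$ segments.

For a segment $v_1,\dots,v_p$, listed upwards, put $A_1=T_{v_1}$ and $A_i=T_{v_i}\setminus T_{v_{i-1}}$ for $i>1$. Let $\mathcal I$ list, for every segment, the unions of the $A_i$ over the dyadic intervals contained in $\{1,\dots,p\}$. Add all singletons and chains to $\mathcal I$. A node lies in a set $A_i$ of a segment only if its root path meets that segment, so it lies in at most $\mu=3L(j+1)+2$ members of $\mathcal I$. Every $F\in\mathcal F$ is a disjoint union of at most $j+1$ members. By Cauchy--Schwarz, \eqref{eq:norm} holds with
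\[
\|z\|^2=\frac{\rho_1}\mu\sum_{I\in\mathcal I}z(I)^2,\qquad\sigma^2=\frac{(j+1)\mu}{\rho_1}.
\]

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
The case $E=\{0\}$ is trivial. For coefficients $\mathbf k=(k_F)$ with $0\le k_F\le\kappa\omega_F$, put
\[
V_{\mathbf k}(z)=\tfrac12\|z\|^2+W_{\mathbf k}(z),\qquad W_{\mathbf k}(z)=\sum_Fk_F\cosh(c\,z(F)),\qquad Z_{\mathbf k}=\int_Ee^{-V_{\mathbf k}}.
\]
Define $U_{\mathbf k}$ from $V_{\mathbf k}$ as $U$ was defined from $V$, and let $\E_{\mathbf k}$ refer to the density $e^{-V_{\mathbf k}}/Z_{\mathbf k}$. We drop the subscript when $k_F=\kappa\omega_F$ for all $F$. Since $U\le V$, the normalising constant of our noise is at least $Z$.

\emph{Step 1: lowering coefficients.} For $t\in E$,
\[
\int e^{\langle t,z\rangle-V_{\mathbf k}(z)}dz=e^{\|t\|^2/2}\int e^{-\|z\|^2/2-W_{\mathbf k}(z+t)}dz .
\]
The last integral is even in $t$ and log-concave by Pr\'ekopa's theorem, so it is largest at $t=0$. Hence $-\partial\ln Z_{\mathbf k}/\partial k_F=\E_{\mathbf k}\cosh(c\,z(F))\le e^{c^2\sigma^2/2}$. For $\mathbf k'\le\mathbf k$ this gives
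\begin{equation}\label{eq:lowering}
\ln(Z_{\mathbf k'}/Z_{\mathbf k})\le e^{c^2\sigma^2/2}\sum_F(k_F-k_F').
\end{equation}

\emph{Step 2: shifting.} Fix $a\in\mathcal A$ and $0<\lambda\le\lambda_0$, and let $g(t)=(1+\lambda)e^{\lambda t}-\lambda e^{(1+\lambda)t}$. The choice of $c$ gives $g(\pm c)\ge0$. We also have $g(0)=1$, $g'(t)=\bl e^{\lambda t}(1-e^t)$ and $(1+\lambda)c\le1.1$. Hence $g(\pm c)\ge(1-2\bl c^2)_+$.

Put $k_F'=k_F(1-2\bl c^2)_+$ if $a(F)\ne0$, and $k_F'=k_F$ otherwise. We claim that
\begin{equation}\label{eq:shift}
(1+\lambda)V_{\mathbf k}(z+\lambda a)-\lambda V_{\mathbf k}(z+(1+\lambda)a)\ge V_{\mathbf k'}(z)-\rho_1\bl,
\qquad Z_{\mathbf k'}\le e^{\rho_1\bl}Z_{\mathbf k}.
\end{equation}
In the first inequality, the quadratic terms on the left sum to $\frac12\|z\|^2-\frac12\bl\|a\|^2$. Each exponential $e^{\pm cz(F)}$ is multiplied by $g(\pm c\,a(F))$, where $a(F)\in\{0,\pm1\}$. For the second inequality, the sets with $a(F)\ne0$ have total weight at most $2$. So the right side of \eqref{eq:lowering} is at most $\frac12\eta^2Lc^2\bl\le\rho_1\bl$, because $c\le1/\lambda_0$.

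\emph{Step 3: the mass added by the Lipschitz extension.} For $t\ge0$ let
\[
\Phi(t)=\int\max_{|w|\le t}e^{-V_{\mathbf k}(z-w)}dz .
\]
The integrand is jointly log-concave in $(z,t)$, so $\Phi$ is log-concave, and $\Phi(0)=Z_{\mathbf k}$. Put $G(z)=\max_{a\in\mathcal A}(V_{\mathbf k}(z+a)-V_{\mathbf k}(z))\ge0$. The unit ball of $|\cdot|$ is the convex hull of $\mathcal A$, so convexity gives
\[
V_{\mathbf k}(z-w)\ge V_{\mathbf k}(z)-\langle\nabla V_{\mathbf k}(z),w\rangle\ge V_{\mathbf k}(z)-|w|G(z).
\]
Thus $\Phi(t)\le Z_{\mathbf k}\E_{\mathbf k}e^{tG}$. Bound the maximum in $e^{\lambda_0G}$ by a sum over $a$, translate $z$ by $\lambda_0a$ in each term, and apply \eqref{eq:shift}. This gives
\[
\E_{\mathbf k}e^{\lambda_0G}\le|\mathcal A|\,e^{2\rho_1\lambda_0(1+\lambda_0)}\le e^{2(1+\eta)L}=e^{\varepsilon_0\lambda_0},\qquad\varepsilon_0:=4(1+\eta)\rho\lambda_0 .
\]
Therefore $\Phi(t)\le Z_{\mathbf k}e^{\varepsilon_0t}$, by Jensen's inequality for $t\le\lambda_0$ and by log-concavity for $t\ge\lambda_0$. Since $e^{-\varepsilon|w|}=\int_{|w|}^\infty\varepsilon e^{-\varepsilon t}dt$, for every $t_0\ge0$ we obtain
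\begin{equation}\label{eq:envelope}
\int\max_{|w|\ge t_0}e^{-V_{\mathbf k}(z-w)-\varepsilon|w|}dz\le\int_{t_0}^\infty\varepsilon e^{-\varepsilon t}\Phi(t)\,dt\le\frac2\eta Z_{\mathbf k}\,e^{-(\varepsilon-\varepsilon_0)t_0}.
\end{equation}
In particular $\int e^{-U_{\mathbf k}}\le(2/\eta)Z_{\mathbf k}$.

\emph{Step 4: privacy.} Let $\lambda\le\lambda_0$. Take the $w$ that attains $U(z+\lambda a)$, and use the same $w$ to bound $U(z+(1+\lambda)a)$ from above. By \eqref{eq:shift},
\[
(1+\lambda)U(z+\lambda a)-\lambda U(z+(1+\lambda)a)\ge V_{\mathbf k'}(z-w)+\varepsilon|w|-\rho_1\bl\ge U_{\mathbf k'}(z)-\rho_1\bl .
\]
Integrating gives $K(\lambda)\le\ln(2/\eta)+2\rho_1\bl$. Let $\lambda_1=\rho_1^{-1/2}\in[1,\lambda_0]$. On $[\lambda_1,\lambda_0]$ this bound is $O(\eta)\rho\bl$. Below $\lambda_1$ the same conclusion follows from Lemma~\ref{lem:small} with $A=\ln(2/\eta)+4$.

The function $U$ is $\varepsilon$-Lipschitz for $|\cdot|$, so the privacy loss never exceeds $\varepsilon$. For $\lambda>\lambda_0$, the inequality $4\lambda_0(\lambda-\lambda_0)\le\lambda^2$ gives
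\[
K(\lambda)\le K(\lambda_0)+\varepsilon(\lambda-\lambda_0)\le(1+O(\eta))\rho\bl .
\]
For $\lambda>\Lambda$ we have the better bound $K(\lambda)\le\varepsilon\lambda\le5\eta\rho\bl$.

\emph{Step 5: utility.} Let $w=w(z)$ attain $U(z)$; it is unique by strict convexity. Since $(\varepsilon-\varepsilon_0)\Lambda=2L$, inequality \eqref{eq:envelope} gives $\Pr[|w|\ge\Lambda]\le(2/\eta)e^{-2L}$.

Fix $F$, put $R_F=c^{-1}\ln(8L/(\kappa\omega_F))$, and let $\mathbf k'$ be the full coefficient vector with its $F$-entry set to zero. If $|(z-w)(F)|\ge R_F$, then $U(z)\ge U_{\mathbf k'}(z)+4L$. By \eqref{eq:lowering}, $Z_{\mathbf k'}\le e^LZ$, so this event has probability at most $(2/\eta)e^{-3L}$. Note that $|w(F)|\le|w|$ and $\lambda_0\le1/c\le\lambda_0+1$. Hence, except with probability $(4/\eta)e^{-2L}\le\beta/3$, every $F\in\mathcal F$ satisfies
\[
|z(F)|\le R_F+\Lambda\le(\lambda_0+1)\ln\frac{64}{\eta^2\omega_F}+\frac{\sigma^2}{2\lambda_0}+\Lambda .
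\]
Together with \eqref{eq:norm}, $\ln d\le\lambda_0$ and $z(T)=0$, this proves \eqref{eq:noise} for large enough $c_\eta$.
\end{proof}

\subsection{Repair}
\begin{proof}[Proof of Lemma~\ref{lem:repair}]
Suppose that step 2 is reached. Each chain has $Y_1-Y_{p+1}=y'(C)\ge0$, so $X$ is non-increasing with $X_1=Y_1$ and $X_{p+1}=Y_{p+1}$. Chain totals are preserved, and therefore $x(T_{v_i})=X_i$. Moreover
\[
0\le x(v_i)\le(Y_i-Y_{i+1})_+=y'(v_i)_+ .
\]
So $x$ is non-negative, is supported on open nodes, and has total $n$. Steps 3 and 4 then produce an element of $\X^n$.

Now assume \eqref{eq:tree} and \eqref{eq:noise}. Each transfer in step 1 has size at most $\Gamma$. Unless $T$ is a single node, in which case $y=r$, each leaf chain has $r(C)\ge2\Gamma$ and so $y(C)\ge\Gamma$. It pays for at most one transfer, so step 2 is reached. Also $|y'(u)-r(u)|\le2\Gamma$ for all $u$.

At most two transfers change the mass of $T_v$: the one into the chain of $v$, and the one whose route enters that chain from above. Let $Q_i$ be defined like $Y_i$ with $r$ in place of $y'$. Then $|Y_i-Q_i|\le\lambda_0\ln d+5\Gamma$ for $i\le p+1$. The map $Y\mapsto X$ is $1$-Lipschitz in the maximum norm and fixes the non-increasing sequence $Q$. So before rounding, every node of $T$ has error at most $\lambda_0\ln d+5\Gamma$.

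If $u$ has $k\ge1$ children outside $T$, then $x(u)\le r(u)+2\Gamma\le k(\sqrt{\ln N/\rho}+6\Gamma)$. At each node outside $T$, both the true count and the assigned mass thus lie in $[0,\sqrt{\ln N/\rho}+6\Gamma]$. Finally, each node is an interval in lexicographic order, so rounding changes its count by less than $1\le\Gamma$.
\end{proof}

\section{Optimality of \texttt{CoshTDA}}\label{app:lower}
Fix $0<\phi\le1/10$. All asymptotics below are for fixed $\phi$. For a leaf $x$ of a tree, let $a_x$ be the indicator vector of the nodes on the path from the root to $x$.

The main step shows that when all errors are small, there are many paths along which a shift of the errors by $\Delta$ can be located from the shifted errors alone. This holds even though $\Delta$ is smaller than the error bound by a logarithmic factor.

\begin{lemma}[Locating a Shift]\label{lem:decode}
Let $h\to\infty$ and $\ln h=o(\ln B)$. Let $\mathcal S$ be a tree with all leaves at depth $h$, whose internal nodes have between $B$ and $B^2$ children. Let $\Delta>0$ and $R=(1-4\phi)\Delta\ln h/\phi$. There are weights $w(x\mid z)\ge0$, for leaves $x$ and $z\in\mathbb R^{\mathcal S}$, such that $\sum_xw(x\mid z)\le1$ for every $z$, and
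\[
\sum_xw(x\mid z+\Delta a_x)\ge B^{(\phi-o(1))h}
\]
uniformly over all consistent $z$ with $\|z\|_\infty\le R$.
\end{lemma}
\begin{proof}
Put $t_j=R-j\Delta$, $J=\lceil(1+\phi)R/\Delta\rceil$ and $h_0=\lceil h/\ln h\rceil$. Given any $z$ and non-negative integers $g=(g_u)_{u\in\mathcal S}$, we \emph{mark} nodes from the bottom up. All leaves are marked. Let $n_j(u,s)$ count the marked descendants $v$ exactly $s$ levels below $u$ with $z(v)>t_j$. An internal node $u$ is marked if, for some $0\le j<J$ and $s\ge1$,
\begin{equation}\label{eq:mark}
n_j(u,s)\le g_u\qquad\text{and}\qquad n_{j+1}(u,s)\ge B^{\phi s}.
\end{equation}
The mark of a node depends only on $z$ and $g$ in its subtree.

\emph{Step 1: a marked node near the root.} Let $z$ be consistent with $\|z\|_\infty\le R$, and let $g$ be arbitrary. We show that some node of depth at most $h_0$ is marked.

Call $v$ \emph{high} if $z(v)>-\phi R$. If a fraction $f$ of the children of a node are high, consistency gives $f-(1-f)\phi\ge-1/B$. So $f\ge\phi/2$ for large $B$.

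Define $s(u)$ from the bottom up. If $u$ is marked, put $s(u)=0$. Otherwise let $s(u)-1$ be a most frequent value of $s$ among the high children of $u$, and \emph{select} the high children with that value. There are at least $B'=\phi B/(2h)$ of them. Following selected children for $1\le i\le s(u)$ steps from $u$ reaches at least $(B')^i$ nodes, each with value $s(u)-i$. For $i=s(u)$ these nodes are marked and high. It suffices to prove that $s(\text{root})\le h_0$.

Suppose not. We construct nodes $u_0,\dots,u_J$ with $s_j:=s(u_j)\ge1$ and $n_j(u_j,s_j)=0$. Since $t_0=R$, the root serves as $u_0$. For $j<J$ the node $u_j$ is unmarked, so \eqref{eq:mark} fails and
\[
n_{j+1}(u_j,s_j)<B^{\phi s_j}=(B')^{\phi's_j},\qquad\phi':=\phi\ln B/\ln B'=\phi+o(1).
\]
Among the nodes reached by $\lceil\phi's_j\rceil$ selected steps from $u_j$, one therefore has none of the nodes counted by $n_{j+1}(u_j,s_j)$ in its subtree. Take it as $u_{j+1}$. Then $s_{j+1}\ge(1-\phi')s_j-1$, and by induction
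\[
s_{j+1}\ge(1-\phi')^Jh_0-1/\phi'\ge h^{\phi-o(1)}\ge1 .
\]
Here we used $-\ln(1-\phi')\le\phi'/(1-\phi')$ and $(1+\phi)(1-4\phi)\le(1-\phi)^2$. So the construction reaches $u_J$. This node has a marked high descendant $s_J$ levels below it, and $t_J\le-\phi R$. This contradicts $n_J(u_J,s_J)=0$.

\emph{Step 2: the weights.} Let $G=\lceil\log_2(4B^{2h})\rceil$. For any $(z,g)$, a \emph{move} goes from $u$ to a node counted by $n_j(u,s)$, where $0\le j<J$, $s\ge1$ and $n_j(u,s)\le G$. Let $\mathrm{List}(z,g)$ be the set of leaves reachable by moves from a node of depth at most $h_0$. Each node has at most $JG$ moves of each length. By induction, a node of height $i$ reaches at most $(1+JG)^i$ leaves. Hence
\[
|\mathrm{List}(z,g)|\le S:=2B^{2h_0}(1+JG)^h=B^{o(h)} .
\]
Let the $g_u$ be independent with $\Pr[g_u=i]=2^{-i-1}$ for $i\ge0$, and define
\[
w(x\mid z)=\Pr_g[x\in\mathrm{List}(z,g)]/S .
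\]
These weights sum to at most $1$.

\emph{Step 3: many shifts are located.} Let $z$ be as in Step 1. The tree has at most $2B^{2h}$ nodes, so $\max_ug_u<G$ with probability at least $1/2$. Fix such a $g$, and fix a pair $(j,s)$ satisfying \eqref{eq:mark} for each marked internal node. Start at a marked node of depth at most $h_0$, and repeatedly pass from the current node $u$ to any node counted by $n_{j+1}(u,s)$. By \eqref{eq:mark}, at least $B^{\phi(h-h_0)}$ leaves can be reached in this way.

Let $v_0,\dots,v_p=x$ be such a sequence. Use primes for counts under $(z',g')=(z+\Delta a_x,\,g+a_x)$. Nodes off the path to $x$ keep their values and their marks. We show by backward induction that under $(z',g')$ each $v_i$ is marked and each step $v_i\to v_{i+1}$ is a move.

The leaf $v_p$ is marked. For $i<p$, let $(j,s)$ be the pair fixed for $v_i$. The only node of the path $s$ levels below $v_i$ is $v_{i+1}$. It is still marked, and $z'(v_{i+1})>t_{j+1}+\Delta=t_j$. So it is counted by $n'_j(v_i,s)$, and
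\[
n_j'(v_i,s)\le n_j(v_i,s)+1\le g'_{v_i}\le G,\qquad n'_{j+1}(v_i,s)=n_{j+1}(v_i,s)\ge B^{\phi s}.
\]
This completes the induction and shows that $x\in\mathrm{List}(z+\Delta a_x,g+a_x)$.

For fixed $x$, the map $g\mapsto g+a_x$ is injective and multiplies probabilities by $2^{-h-1}$. Therefore
\[
\sum_xw(x\mid z+\Delta a_x)\ge\frac{2^{-h-1}}S\,\E_g\big|\{x:x\in\mathrm{List}(z+\Delta a_x,g+a_x)\}\big|\ge\frac{B^{\phi(h-h_0)}}{2^{h+2}S},
\]
which is $B^{(\phi-o(1))h}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:exact}]
Let $P_D$ be the output law of a $\rho$-zCDP mechanism on input $D$. We split the sequence of instances according to which term of the maximum is larger. In each case it suffices to prove the bound up to a factor $1-O(\phi)$, since $\phi$ is arbitrary.

\medskip\noindent\emph{Case 1: $\ln m<2\ln N/\ln^2d$.}
Here $m=1+n\sqrt\rho=N^{o(1)}$. Let $t=\min\{n,\lfloor(1-\phi)\sqrt{\ln N/\rho}\rfloor\}$, so that $n/t\le m$ for large $d$. Let $\mathcal E_x$ be the event that the output has at least $\phi t$ copies of $x\in\X$. At most $m/\phi$ of these events occur together. For a fixed dataset $D$, some $x$ therefore has $P_D(\mathcal E_x)\le N^{-1+o(1)}$.

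Obtain $D'$ by replacing $t$ records of $D$ with $x$. H\"older's inequality and group privacy at order $\phi$ give
\[
P_{D'}(\mathcal E_x)^{1+\phi}\le P_D(\mathcal E_x)^\phi\,e^{\rho t^2\phi(1+\phi)}\le N^{\phi[-1+(1-\phi)^2(1+\phi)+o(1)]}\to0 .
\]
So on input $D'$ the error at the leaf $x$ exceeds $(1-\phi)t$ with probability $1-o(1)$.

\medskip\noindent\emph{Case 2: $\ln m\ge2\ln N/\ln^2d$.}
Let $b=\max_i|\X_i|$, and define $B$, $h$ and $M$ by
\[
\ln B=\ln^2d\,\ln b,\qquad h+1=\left\lfloor\frac{(1-\phi)\ln m}{\ln(Bb)}\right\rfloor,\qquad M=h\ln B .
\]
The assumption on the features gives $h=d^{1-o(1)}$. Hence $\ln h=o(\ln B)$ and $M=(1-\phi-o(1))\ln m\to\infty$.

Group consecutive features greedily into blocks, each having between $B$ and $Bb$ joint values. There are at least $h+1$ complete blocks, as otherwise $N<(Bb)^{h+1}\le m$. Choose three values of the first block. Below the first two, the next $h$ blocks define trees $\mathcal S^+$ and $\mathcal S^-$ as in Lemma~\ref{lem:decode}. Each has at most $(Bb)^h=e^{(1+o(1))M}$ leaves. The counts of any dataset are consistent on both trees, because all values of each block are included. Apply the lemma with
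\[
\Delta=\Big\lfloor\phi(1-\phi)\sqrt{M/(2\rho)}\Big\rfloor,\qquad R=\frac{(1-4\phi)\Delta\ln h}\phi=(1-O(\phi)-o(1))\ln d\,\sqrt{\frac{\ln m}{2\rho}},
\]
obtaining weights $w^+$ and $w^-$.

\emph{The input distribution $\nu$.} Let $k_0=\lceil2M\rceil$. Independently for each leaf of $\mathcal S^\pm$, draw $k\in\{0,\dots,2k_0\}$ with probability proportional to $2^{-|k-k_0|}$, and place $k\Delta$ records at a fixed point of $\X$ below that leaf. For large $d$ this uses at most $4k_0\Delta m^{1-\phi}\le(m-1)/\sqrt\rho\le n$ records. Place the remaining records at a fixed point below the third value of the first block.

Call $D$ \emph{interior} if no leaf has $k\in\{0,2k_0\}$. By a union bound, this fails with probability at most $4\cdot2^{-k_0}e^{(1+o(1))M}=o(1)$. For interior $D$ and a pair of leaves $x=(x^+,x^-)$ of $\mathcal S^+$ and $\mathcal S^-$, obtain $D^x$ by moving $\Delta$ records from $x^+$ to $x^-$. Then $\nu(D^x)\ge\nu(D)/4$, and $(D,x)\mapsto(D^x,x)$ is injective.

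\emph{Privacy.} Group privacy and Markov's inequality at order $\sqrt{t/\rho}/\Delta$ give, for any $t>0$,
\[
\Pr_{Y\sim P_D}\big[P_{D^x}(Y)<e^{-\xi}P_D(Y)\big]\le e^{-t},\qquad\xi=\rho\Delta^2+2\Delta\sqrt{\rho t}.
\]
Take $t$ to be $\sqrt M$ plus the logarithm of the number of pairs $x$, so that $t=(2+o(1))M$. With probability $1-o(1)$, the inequality $P_{D^x}(Y)\ge e^{-\xi}P_D(Y)$ then holds for all $x$ at once. Moreover
\[
\xi\le\big(\tfrac12\phi^2+2\phi(1-\phi)+o(1)\big)M=\big(2\phi-\tfrac32\phi^2+o(1)\big)M .
\]

\emph{Counting.} For datasets $D,Y$, let $z=q_Y-q_D$ and put
\[
W(x\mid D,Y)=w^+\big(x^+\mid z|_{\mathcal S^+}\big)\;w^-\big(x^-\mid-z|_{\mathcal S^-}\big).
\]
Then $\sum_xW(x\mid D,Y)\le1$. Replacing $D$ by $D^x$ adds $\Delta a_{x^+}$ to the first error vector and $\Delta a_{x^-}$ to the second. So if $D$ is interior and $\err(D,Y)\le R$, Lemma~\ref{lem:decode} gives $\sum_xW(x\mid D^x,Y)\ge e^{(2\phi-o(1))M}$.

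Draw $D\sim\nu$ and $Y\sim P_D$. Let $\mathcal E$ be the event that $D$ is interior, $\err(D,Y)\le R$, and $P_{D^x}(Y)\ge e^{-\xi}P_D(Y)$ for all $x$. Then
\begin{align*}
1&\ge\sum_{D',Y,x}\nu(D')P_{D'}(Y)W(x\mid D',Y)
\ \ge\sum_{(D,Y)\in\mathcal E}\ \sum_x\nu(D^x)P_{D^x}(Y)W(x\mid D^x,Y)\\
&\ge\tfrac14e^{-\xi}e^{(2\phi-o(1))M}\Pr[\mathcal E]
\ \ge\ e^{(3\phi^2/2-o(1))M}\Pr[\mathcal E].
\end{align*}
Thus $\Pr[\mathcal E]=o(1)$. The first and third conditions of $\mathcal E$ hold with probability $1-o(1)$, so $\Pr[\err(D,Y)\le R]=o(1)$. On some input, the error therefore exceeds $R$ with probability $1-o(1)$.
\end{proof}

\end{document}
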